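# A Short Proof of the Minimal Sequential Backdoor Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from demonstrations must evaluate policies it has never tried. Ruan, Zhang, Di and Bareinboim (2023) showed that, despite unobserved confounders, the expected reward of a policy is given by an adjustment formula whenever its scope is a minimal sequential π-backdoor. This paper proves their theorem directly from the definitions. At each action, minimality allows the relevant exogenous variables to be split into two independent blocks. Given the history, one block decides the expert's action and the other decides the imitator's future. The formula then follows from the chain rule. The proof uses no do-calculus, no soundness theorem for d-separation and no mixed expert-imitator distributions, and it identifies the law of the whole effective trajectory. We also give a short proof of the companion theorem on identifiable scopes, without running an identification algorithm or citing its completeness.

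## 1 Introduction

Inverse reinforcement learning (IRL) compares an imitator with an expert under a family of candidate rewards. The comparison is tractable when the value of a policy is a linear function of the reward, with coefficients that can be computed from demonstrations. This property may fail if the expert acts on information that the demonstrations do not record.

For example, consider the diagram $X_1\to Y\leftarrow X_2\leftrightarrow Z\leftrightarrow Y$. Let $U_1,U_2,X_1$ be independent fair bits, and let
$$Z\leftarrow U_1\oplus U_2,\qquad X_2\leftarrow U_1,\qquad Y\leftarrow X_1\oplus X_2\oplus U_2 .$$
The demonstrations satisfy $Y=X_1\oplus Z$. Adjustment therefore predicts a reward of $1$ for the policy $X_1\leftarrow\neg Z$, $X_2\leftarrow 0$, whose true expected reward is $1/2$. The error arises because observing $Z$ couples $U_1$, which drives the expert, with $U_2$, which drives the reward. An observation of $U_1$ alone, or of $U_2$ alone, would have left them independent.

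The policy above satisfies the sequential π-backdoor criterion of Kumor et al. (2021), but its input $Z$ is superfluous. The main theorem of Ruan et al. (2023, Thm. 1) says that adjustment is valid once superfluous inputs are removed. Their proof passes through a sequence of interventional distributions in which control is handed over one action at a time. Each step uses the exchange rule of do-calculus and a d-separation given the entire history, obtained with a lemma of van der Zander et al. (2014). The closest earlier arguments, by Pearl & Robins (1995) and Dawid & Didelez (2008), also work through such a sequence.

We prove instead that, under minimality, no observation in the history couples the two sources of randomness. Our contributions are as follows. (1) We derive the main theorem from this fact, computing throughout with the exogenous distribution of the original model. (2) We prove the companion result (Ruan et al., 2023, Thm. 2) by choosing one minimal set, in place of an induction over the calls of an algorithm. The proofs are in Appendix A. Appendix B credits the classical ideas they use and compares them with earlier proofs.

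### 1.1 Preliminaries

A structural causal model (SCM) $M$ assigns each endogenous variable $V\in\mathbf V$ an equation $V\leftarrow f_V(\mathbf{pa}_V,\mathbf u_V)$, where $\mathbf U_V$ is exogenous (Pearl, 2000). A causal diagram $\mathcal G$ has directed and bi-directed edges and no directed cycle. The model is *compatible* with $\mathcal G$ if:

- each $f_V$ reads no endogenous variables other than parents of $V$;
- two disjoint sets of nodes with no bi-directed edge between them have independent exogenous inputs.

The ancestor and parent sets $An(\cdot)$ and $Pa(\cdot)$ include their arguments. We write $\mathcal G_{[\mathbf W]}$ for the subgraph induced by $\mathbf W$, and $\mathcal G_{\underline X}$ for $\mathcal G$ without the arrows out of $X$. A path is *open* given $\mathbf Z$ if its non-colliders lie outside $\mathbf Z$ and its colliders lie in $An(\mathbf Z)$.

The observed variables $\mathbf O\subseteq\mathbf V$ include the actions $\mathbf X=\{X_1,\dots,X_n\}$, but not the real-valued reward $Y$. A *scope* $\mathcal S=\{\langle X_i,\mathbf Z_i\rangle\}_{i=1}^n$ gives each action a set of inputs $\mathbf Z_i\subseteq\mathbf O$, which may contain earlier actions. A policy $\pi\sim\mathcal S$ draws $X_i$ from $\pi_i(x_i\mid\mathbf z_i)$ using fresh randomness. The submodel $M_\pi$ uses these rules in place of the expert's equations, and $M_{\mathbf x}$ uses the constants $\mathbf x$.

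As in Kumor et al. (2021), we fix a *temporal order*: a topological order of $\mathcal G$ in which $X_1\prec\dots\prec X_n$ and $\mathbf Z_i$ precedes $X_i$. Actions and inputs are discrete, and expected rewards are assumed to exist.

## 2 Policy Evaluation with a Minimal Sequential Backdoor

For $i=0,\dots,n$, form $\mathcal G^{(i)}$ from $\mathcal G$ by replacing, for each $j>i$, all edges with an arrowhead at $X_j$ by the arrows $\mathbf Z_j\to X_j$. Thus $\mathcal G^{(n)}=\mathcal G$, and $\mathcal G^{(0)}$ is the diagram of $M_\pi$. Put
$$\mathbf A_i=An(Y)_{\mathcal G^{(i)}} .$$

**Definition 1** (Kumor et al., 2021; Ruan et al., 2023)**.** A scope is *π-backdoor admissible* if, for every $i$ with $X_i\in\mathbf A_i$, no path between $X_i$ and $Y$ in $\mathcal G^{(i)}_{\underline{X_i}}$ is open given $\mathbf Z_i$. It is *minimal* if no other admissible scope is obtained by shrinking the sets $\mathbf Z_i$.

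The *effective* actions are $\mathbf X^*=\mathbf X\cap\mathbf A_0$, and $\mathbf Z^*$ is the union of their input sets. Note that $\mathbf X^*\cup\mathbf Z^*\subseteq\mathbf A_0$. The *history* $\mathbf H_i$ consists of the effective actions before $X_i$ and their inputs. Values $x_i,\mathbf z_i,\mathbf h_i$ are always restrictions of one assignment $(\mathbf x^*,\mathbf z^*)$. Define
$$\rho_\pi(\mathbf x^*,\mathbf z^*)=\prod_{X_i\in\mathbf X^*}P(\mathbf z_i\mid\mathbf h_i)\,\pi_i(x_i\mid\mathbf z_i). \tag{1}$$

Products are read from left to right and vanish from their first zero factor on. We assume the *overlap* needed for the formulas to be defined: if the product in Eq. (1) is positive through the factor $\pi_i$, then $P(\mathbf h_{i+1})>0$.

**Theorem 1** (Ruan et al., 2023)**.** *Let $\mathcal S$ be a minimal π-backdoor admissible scope. For every compatible SCM and every $\pi\sim\mathcal S$,*
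$$\mathbb E[Y\mid\mathrm{do}(\pi)]=\sum_{\mathbf x^*,\mathbf z^*}\rho_\pi(\mathbf x^*,\mathbf z^*)\,\mathbb E[Y\mid\mathbf x^*,\mathbf z^*]. \tag{2}$$

We prove the stronger statement that, for every Borel set $B$,
$$P(\mathbf x^*,\mathbf z^*,Y\in B\mid\mathrm{do}(\pi))=\rho_\pi(\mathbf x^*,\mathbf z^*)\,P(Y\in B\mid\mathbf x^*,\mathbf z^*). \tag{3}$$
In the rest of this section, $\mathcal S$ is minimal and admissible.

### 2.1 Splitting the Diagram

Minimality is used only in the first lemma.

**Lemma 1.** $\mathbf A_0\subseteq\mathbf A_1\subseteq\dots\subseteq\mathbf A_n$.

For an effective action $X_i$, the *cut graph* $\Gamma_i$ is $\mathcal G^{(i)}_{[\mathbf A_i]}$ without the arrows out of $\mathbf Z_i\cup\{X_i\}$. Let $\mathbf C_i$ be the connected component of $Y$ in $\Gamma_i$, ignoring the types and directions of edges.

**Lemma 2.** *The component $\mathbf C_i$ does not contain $X_i$, and it contains $\mathbf Z^*\setminus\mathbf H_{i+1}$.*

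To illustrate, take the edges $X_1\to Y$, $X_2\to Z\to Y$, $X_3\to Y$ and $X_2\leftrightarrow X_3$. The scope with $\mathbf Z_1=\mathbf Z_2=\emptyset$ and $\mathbf Z_3=\{Z\}$ is minimal. The components of $\Gamma_3$ are $\{X_1,Y\}$ and $\{X_2,Z,X_3\}$. The past meets both components, but each past variable belongs to just one. In the example of Sec. 1, by contrast, $Z$ lies outside $\mathbf A_2$ and so belongs to no component.

### 2.2 Adjustment via Independent Blocks

Fix $(\mathbf x^*,\mathbf z^*)$ and $B$, and define an event in the exogenous variables:
$$N=\{\mathbf u:\ \mathbf Z^*=\mathbf z^*\text{ and }Y\in B\text{ in }M_{\mathbf x^*}\}.$$
It says that the environment would answer the actions $\mathbf x^*$ with the prescribed inputs and reward. It does not involve $\pi$.

**Lemma 3.** *Let $X_i$ be effective and $P(\mathbf h_i,\mathbf z_i)>0$. Given $(\mathbf h_i,\mathbf z_i)$, the expert's action $X_i$ is independent of $N$.*

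The left side of Eq. (3) equals $P(N)$ times the probability that the policy makes the prescribed choices. Lemma 3 lets us compute $P(N)$ by revealing the expert's trajectory, with a factor for each input and none for the actions.

## 3 Policy Evaluation without Sequential Backdoor

Following Ruan et al. (2023, Sec. 3), we now take $Y$ to be the only latent endogenous variable. Models range over all finite domains for $\mathbf O$, with $P(\mathbf o)>0$.

**Definition 2.** A scope $\mathcal S$ is *identifiable* if any two such models that are compatible with $\mathcal G$ and share $P(\mathbf O,Y)$ also share $\mathbb E[Y\mid\mathrm{do}(\pi)]$ for every $\pi\sim\mathcal S$.

A *c-component* is a maximal set connected by bi-directed edges. Let $\mathbf T=An(\mathbf A_0)_{\mathcal G}$; its last node is $Y$. Let $\mathbf C_Y$ be the c-component of $Y$ in $\mathcal G_{[\mathbf T]}$, and put $\mathbf R=Pa(\mathbf C_Y)\setminus\{Y\}$.

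**Theorem 2** (Ruan et al., 2023)**.** *A scope $\mathcal S$ is identifiable if and only if, for every $\pi\sim\mathcal S$, there are weights $\rho_\pi(\mathbf r)$ determined by $P(\mathbf O)$ and $\pi$ such that*
$$\mathbb E[Y\mid\mathrm{do}(\pi)]=\sum_{\mathbf r}\rho_\pi(\mathbf r)\,\mathbb E[Y\mid\mathbf r]. \tag{4}$$

Let $\mathbf t$ be an assignment to $\mathbf T\setminus\{Y\}$, from which all values below are read. For $\mathbf W\subseteq\mathbf T$, the *c-factor* $Q[\mathbf W](\mathbf t,B)$ is the probability that $f_V(\mathbf{pa}_V,\mathbf U_V)=v$ for all $V\in\mathbf W$. For $V=Y$, the requirement is instead $f_Y\in B$.

**Definition 3.** A set $\mathbf W\subseteq\mathbf T$ is *linear* in either of the following cases:

1. $Y\notin\mathbf W$, and $Q[\mathbf W]$ is determined by $P(\mathbf O)$.
2. $Y\in\mathbf W$, and $Q[\mathbf W](\mathbf t,B)=\sum_{\mathbf t'}c(\mathbf t,\mathbf t')P(\mathbf t',Y\in B)$ with $c$ determined by $P(\mathbf O)$.

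The set $\mathbf T$ is linear, since $Q[\mathbf T]=P(\mathbf t,Y\in B)$.

**Lemma 4.** *(a) If $\mathbf W$ is linear, so is every subset closed under parents in $\mathcal G_{[\mathbf W]}$. (b) If no bi-directed edge joins the disjoint sets $\mathbf W_1,\mathbf W_2$, their union is linear exactly when both are.*

**Lemma 5.** *If $\mathcal S$ is identifiable, then $\mathbf D=\mathbf A_0\setminus\mathbf X$ is linear.*

For instance, consider the frontdoor diagram $X\to Z\to Y$, $X\leftrightarrow Y$. Part (b) makes $\{Z\}$ and $\{X,Y\}$ linear. Part (a) then makes $\{Y\}$ linear, and part (b) gives $\mathbf D=\{Z,Y\}$.

## 4 Conclusion

A minimal scope keeps the whole history among the ancestors of the reward. There the backdoor condition becomes ordinary disconnection, so conditioning on the history cannot couple the expert's action with the imitator's future. This accounts for Thm. 1. Beyond the backdoor condition, two operations on c-factors preserve linearity in the reward, and a parity model defeats identification whenever they do not suffice (Thm. 2).

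## A Proofs

### A.1 Proof of Theorem 1

*Proof of Lemma 1.* We check that replacing $\mathbf Z_i$ by $\mathbf Z_i\cap\mathbf A_i$ preserves admissibility. The conditions at other actions persist, because their diagrams can only lose edges. The diagram $\mathcal G^{(i)}$ is unchanged, so we may suppose $X_i\in\mathbf A_i$. Every node of a path is an ancestor of an endpoint or of a collider. Hence a path between $X_i$ and $Y$ that is open given $\mathbf Z_i\cap\mathbf A_i$ stays in $\mathbf A_i$, and is open given $\mathbf Z_i$ too. So the condition at $X_i$ persists.

Minimality now gives $\mathbf Z_i\subseteq\mathbf A_i$. Thus $\mathbf A_i$ is also closed under parents in $\mathcal G^{(i-1)}$, and $\mathbf A_{i-1}\subseteq\mathbf A_i$. □

*Proof of Lemma 2.* By Lemma 1, $X_i\in\mathbf A_i$. Suppose $X_i\in\mathbf C_i$, and take ancestors in $\Gamma_i$. Choose a shortest path of $\Gamma_i$ from $An(X_i)$ to $An(Y)$; if these sets meet, choose their last common node. Prolong its ends by directed paths to $X_i$ and $Y$.

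The colliders of the resulting path lie outside $An(\{X_i,Y\})$. They therefore lie in $An(\mathbf Z_i)$, since every node of $\Gamma_i$ is an ancestor of $\mathbf Z_i\cup\{X_i,Y\}$. The non-colliders have outgoing arrows, so they lie outside $\mathbf Z_i$. The path is thus open in $\mathcal G^{(i)}_{\underline{X_i}}$, contrary to admissibility.

Any $Z\in\mathbf Z^*\setminus\mathbf H_{i+1}$ starts a path $Z\to X_j\to\dots\to Y$ in $\mathcal G^{(0)}$ with $j>i$. Here $Z\notin\mathbf Z_i\cup\{X_i\}$ and all other nodes come after $X_i$. So the path lies in $\Gamma_i$. □

*Proof of Lemma 3.* Let $\mathbf K=\mathbf H_i\cup\mathbf Z_i$, and let $F$ be the event $\mathbf K=\mathbf k$ in $M$. Make two substitutions in the equations of $M$:

- Set each later action $X_j$ to $x_j$, or to any constant if it is not effective.
- On every right-hand side, replace $\mathbf K$ and $X_i$ by the constants $\mathbf k$ and $x_i$. These variables keep their own equations.

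Write $V'$ for the solution of the new system. Induction along the temporal order shows that $F=\{\mathbf K'=\mathbf k\}$. It also shows that, on $F$, we have $X_i'=X_i$, and $V'$ equals the value of $V$ in $M_{\mathbf x^*}$ for all $V\in\mathbf A_0\setminus\{X_i\}$.

The new equations for $\mathbf A_i$ form a closed system compatible with $\Gamma_i$. Hence the primed variables of $\mathbf C_i$ and those of $\mathbf A_i\setminus\mathbf C_i$ form two independent blocks. Since $\mathbf K\subseteq\mathbf A_i$ by Lemma 1, the event $F$ constrains each block separately, and the blocks remain independent given $F$. On $F$, by Lemma 2, the first block decides $N$ and the second decides $X_i$. □

*Proof of Theorem 1.* In $M_\pi$, the event $\{\mathbf x^*,\mathbf z^*,Y\in B\}$ occurs exactly when $N$ occurs and each effective rule, applied to $\mathbf z_i$, draws $x_i$. The draws use fresh randomness, so
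$$P(\mathbf x^*,\mathbf z^*,Y\in B\mid\mathrm{do}(\pi))=P(N)\prod_{X_i\in\mathbf X^*}\pi_i(x_i\mid\mathbf z_i). \tag{5}$$
We may assume that the last product is positive.

On the event $\mathbf H_i=\mathbf h_i$, the models $M$ and $M_{\mathbf x^*}$ agree before $X_i$. For effective $X_i$, the event $N$ then forces $\mathbf Z_i=\mathbf z_i$, and Lemma 3 gives
$$P(N\mid\mathbf h_i)=P(\mathbf z_i\mid\mathbf h_i)\,P(N\mid\mathbf h_i,\mathbf z_i)=P(\mathbf z_i\mid\mathbf h_i)\,P(N\mid\mathbf h_{i+1}). \tag{6}$$
For other actions, $\mathbf H_{i+1}=\mathbf H_i$.

Iterate Eq. (6) from $\mathbf H_1=\emptyset$. If a factor $P(\mathbf z_i\mid\mathbf h_i)$ is zero, then $P(N\mid\mathbf h_i)=0$ and both sides of Eq. (3) vanish. Otherwise overlap lets us continue to $P(N\mid\mathbf x^*,\mathbf z^*)=P(Y\in B\mid\mathbf x^*,\mathbf z^*)$. Substituting into Eq. (5) gives Eq. (3). Summing over $(\mathbf x^*,\mathbf z^*)$ and taking means gives Eq. (2). □

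### A.2 Proof of Theorem 2

*Proof of Lemma 4.* (a) Sum $Q[\mathbf W]$ over the values of the deleted variables, taking $B=\mathbb R$ if $Y$ is deleted. For each $\mathbf u$, their equations have exactly one solution, and the retained equations do not involve them. The result is the c-factor of the subset, in the required form.

(b) Put $\mathbf W=\mathbf W_1\cup\mathbf W_2$, and assume by symmetry that $Y\notin\mathbf W_2$. Independence gives $Q[\mathbf W]=Q[\mathbf W_1]Q[\mathbf W_2]$, which proves one direction. The same factorization for initial segments of $\mathbf W$ gives, by telescoping,
$$Q[\mathbf W_2]=\prod_{V\in\mathbf W_2}\frac{Q[\mathbf W_{\preceq V}]}{Q[\mathbf W_{\prec V}]} .$$
These segments omit $Y$, so their c-factors are at least $P(\mathbf t)>0$. If $\mathbf W$ is linear, these c-factors are determined by $P(\mathbf O)$, by (a). Hence $\mathbf W_2$ is linear, and so is $\mathbf W_1$, since $Q[\mathbf W_1]=Q[\mathbf W]/Q[\mathbf W_2]$. □

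*Proof of Lemma 5.* Suppose $\mathbf D$ is not linear. By Lemma 4(b), some c-component $\mathbf C$ of $\mathcal G_{[\mathbf D]}$ is not linear. Let $\mathbf F\supsetneq\mathbf C$ be a minimal linear set containing it. By Lemma 4, $\mathcal G_{[\mathbf F]}$ is connected by bi-directed edges and consists of ancestors of $\mathbf C$.

For each node of $\mathbf F\setminus\mathbf C$, choose a child in $\mathbf F$ and call it the node's *successor*. Every chain of successors ends in $\mathbf C$. The set $\mathbf F$ contains an action: otherwise these chains would give $\mathbf F\subseteq\mathbf D$, contradicting the maximality of $\mathbf C$.

**Two models with the same distribution.** A *sign* is a variable with values $\pm1$. Put independent fair signs on the edges of a tree with $m$ nodes. Let $b_V$ be the product of the signs at node $V$ and a private sign of mean $\theta$. Without the private signs, the vector $(b_V)$ would be uniform among vectors of product $1$, because the edge signs can be recovered by peeling off leaves. With them, its distribution is therefore
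$$2^{-m}\Big(1+\theta^m\prod_V b_V\Big). \tag{7}$$

In $M^1$, use a bi-directed spanning tree of $\mathbf F$ and $\theta=1/2$. Let each $V\in\mathbf F$ equal $b_V$ times the product of the nodes whose successor is $V$.

In $M^2$, use a bi-directed spanning tree of $\mathbf C$ and $\theta=2^{-|\mathbf F|/|\mathbf C|}$. Let each $V\in\mathbf C$ equal $b_V$.

In each model, all remaining variables are independent fair signs. In each, $\prod b_V$ equals $\chi=\prod_{V\in\mathbf C}V$. By Eq. (7), both have the positive distribution $2^{-|\mathbf V|}(1+2^{-|\mathbf F|}\chi)$.

Now set all actions by independent fair coins. In $M^2$, the mean of $\chi$ remains $2^{-|\mathbf F|}$. In $M^1$, flipping the coin of the last action in $\mathbf F$ flips its chain of successors, and hence exactly one node of $\mathbf C$. There the mean of $\chi$ is $0$.

**Passing the difference to the reward.** Choose a spanning tree of $\mathcal G^{(0)}_{[\mathbf A_0]}$ directed toward $Y$. Give each node a second sign $V^\circ$, and for $V\in\mathbf A_0$ consider the rule
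$$V^\circ\leftarrow\zeta_V\,V^{\mathbb 1\{V\in\mathbf C\}}\prod_{W\to V\text{ in the tree}}W^\circ ,$$
where $\zeta_V$ is a private sign of mean $1/2$. Nodes of $\mathbf D$ follow this rule in both models. All other nodes, including the expert's actions, draw fair second signs. An observed variable now takes the value $(V,V^\circ)$. The reward is $Y^\circ$ alone, which is permissible because no other node reads the first sign of $Y$.

Given the first signs, the second signs have the same positive distribution in both models. So the models share a positive $P(\mathbf O,Y)$.

Let $\pi\sim\mathcal S$ follow the displayed rule for the second signs of effective actions, and use fair coins otherwise. Under $\pi$, the reward is $\chi\prod_{V\in\mathbf A_0}\zeta_V$. Its mean is $0$ in $M^1$ and $2^{-|\mathbf F|-|\mathbf A_0|}$ in $M^2$. Hence $\mathcal S$ is not identifiable. □

*Proof of Theorem 2.* Eq. (4) clearly implies identifiability. Conversely, separating the environment's randomness from the policy's, as in Eq. (5), gives
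$$P(Y\in B\mid\mathrm{do}(\pi))=\sum Q[\mathbf D]\prod_{X_i\in\mathbf X^*}\pi_i(x_i\mid\mathbf z_i),$$
where the sum is over the values of $\mathbf A_0\setminus\{Y\}$. By Lemma 5, this has the form $\sum_{\mathbf t}w(\mathbf t)P(Y\in B\mid\mathbf t)$, with $w$ determined by $P(\mathbf O)$ and $\pi$. Moreover,
$$P(Y\in B\mid\mathbf t)=\frac{Q[\mathbf T]}{Q[\mathbf T\setminus\{Y\}]}=\frac{Q[\mathbf C_Y]}{Q[\mathbf C_Y\setminus\{Y\}]}$$
depends on $\mathbf t$ only through $\mathbf r$, so it equals $P(Y\in B\mid\mathbf r)$. Collecting terms with the same $\mathbf r$ and taking means gives Eq. (4). □

## B Related Work and Contributions

**Causal imitation learning.** The sequential π-backdoor criterion is due to Kumor et al. (2021). Both theorems, including the choice of $\mathbf R$, are due to Ruan et al. (2023). Their proof already rests on the observation that minimal inputs are ancestors of the reward. The minimal criterion is restated by Bareinboim et al. (2026, Sec. 8.2.1).

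**Sequential adjustment.** Eq. (2) is a g-formula, and its derivation from an independence such as Lemma 3 goes back to Robins (1986). Lemma 1 parallels the nested ancestral sets of Pearl & Robins (1995). The cut graph comes from the pruning test for d-separation (Darwiche, 2009, Ch. 4), and Lemma 2 proves the direction we need. Dawid & Didelez (2008) join later covariates to the reward by directed paths to obtain a stability property akin to Eq. (3). The substitution in Lemma 3 is the node splitting of Richardson & Robins (2013). Andersen & Zhao (2025) identify trajectory distributions under different conditions, which include nested states and memorylessness.

**General identification.** The c-factor identities are from Tian & Pearl (2002), and the reduction of a policy to $Q[\mathbf D]$ is from Tian (2008). The models in Lemma 5 are a noisy version of the parity construction for hedges (Shpitser & Pearl, 2006), followed by the usual propagation to the outcome. Completeness results were also proved by Huang & Valtorta (2006) and, for policies, by Shpitser & Sherman (2018) and Correa & Bareinboim (2019).

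**Contributions.** Our contribution is to arrange these ideas so that the general results used by the original proofs are no longer needed.

| Step | Ruan et al. (2023) | This paper |
|---|---|---|
| Thm. 1: role of the policy | Reweighting through $n+1$ distributions | Factored out once, in Eq. (5) |
| Thm. 1: minimality | Cited lemma on separators | Direct argument |
| Thm. 1: conditioning on the history | A second d-separation, then do-calculus | Separate constraints on independent blocks |
| Thm. 2: linearity | Induction over recursive calls | Two closure properties |
| Thm. 2: use of identifiability | Cited completeness theorems | One minimal set and one pair of models |

## C Frequently Asked Questions

**Q1. Is the temporal order an additional assumption?**

**Answer.** No. The original proof of Thm. 1 uses that $X_1,\dots,X_{i-1}$ and $\mathbf Z_1,\dots,\mathbf Z_i$ do not descend from $X_i,\dots,X_n$. This is equivalent to the existence of a temporal order: list $An(\mathbf Z_1\cup\{X_1\})$ with $X_1$ last, then the new nodes of $An(\mathbf Z_2\cup\{X_2\})$ with $X_2$ last, and so on.

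The condition cannot be dropped. Take $X_2\to Z\to X_1\to Y$ and $Z\to Y$, with $\mathbf Z_1=\{Z\}$, $\mathbf Z_2=\emptyset$ and $Y\leftarrow Z$. The right side of Eq. (2) does not depend on $\pi_2$, although the true expected reward can.

**Q2. Does positivity weaken the statements?**

**Answer.** No. Overlap says exactly that Eq. (2) never gives positive weight to a conditional on a null event. It permits deterministic policies and deterministic transitions. In Sec. 3, positivity belongs to the standard definition of identifiability (Pearl, 2000, Def. 3.2.4), which Ruan et al. adopt.
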